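# Minimax Regret for Population Dynamics Control with Partial Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online control of a population that evolves linearly on the simplex over $d_x$ types and is seen only through a $d_y$-dimensional measurement. Lu, Sun and Zhang (2025) gave regret bounds of $\tilde O(\tau^4d_x^{6.5}\sqrt T)$ against $\tau$-mixing Markov policies and $\tilde O(\tau^4d_x^{8}\sqrt T)$ against $\tau$-mixing linear dynamic controllers.

We show that the minimax regret against Markov policies is
$$\Theta\Big(\min\Big\{T,\ \sqrt{T(\tau d_y\log d_y+d_y\log d_x)}\Big\}\Big).$$
Against dynamic controllers with an internal state of any dimension, the minimax regret is obtained by adding $\tau\log d_x$ inside the inner parentheses, provided $\tau\le 2^{d_x}$. For larger $\tau$, our upper and lower bounds differ by at most a factor $O(\sqrt{\log\log\tau})$. The hidden dimension therefore enters only logarithmically. Our controllers are deterministic, run in polynomial time, and allow non-separable convex costs. The one for dynamic comparators does not need to know $\tau$.

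## 1 Introduction

In online non-stochastic control (Agarwal et al., 2019), a controller faces adversarial disturbances and costs, and is compared with the best policy in hindsight. Golowich et al. (2024) adapted this framework to population dynamics. There the state is a distribution and cannot decay to zero, so mixing takes the place of stability.

Lu, Sun and Zhang (2025), henceforth LSZ, treated populations that are measured only in aggregate. Their bounds have the right order in the horizon, but they grow as high powers of the mixing time and of the hidden dimension. Partial observation matters most when that dimension is large. This paper determines how the regret depends on each of these parameters.

**Problem setting.** Write $\Delta^d$ for the probability simplex and $\mathbb S^{d,d'}$ for the column-stochastic $d\times d'$ matrices. Throughout, $2\le d_y\le d_x$, the parameter $\tau$ is a positive integer, and $\lesssim$ hides only universal constants.

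**Definition 1 (Partially observable simplex LDS; LSZ).** Fix $A,B\in\mathbb S^{d_x,d_x}$, $C\in\mathbb S^{d_y,d_x}$ and $\alpha\in[0,1]$, and put $\bar A=(1-\alpha)A$. The system is
$$x_{t+1}=(1-\gamma_t)(\bar Ax_t+\alpha Bu_t)+\gamma_tw_t,\qquad y_t=Cx_t,$$
where $x_1,u_t,w_t\in\Delta^{d_x}$ and $\gamma_t\in[0,1]$.

The controller knows $A,B,C,\alpha$ and $T$. Nature fixes $x_1$ and $(\gamma_t,w_t,c_t)_{t\le T}$. At step $t$ the controller sees $y_t$ and $\gamma_t$, plays $u_t$, pays $c_t(y_t,u_t)$, and then learns $c_t$.

**Assumption 1.** Each $c_t$ is convex on $\Delta^{d_y}\times\Delta^{d_x}$, and $|c_t(y,u)-c_t(y',u')|\le L(\|y-y'\|_1+\|u-u'\|_1)$ for a known $L$.

Such a cost has a convex $L$-Lipschitz extension to the whole space. It therefore has a subgradient $(g^y_t,g^u_t)$ at $(y_t,u_t)$ with entries in $[-L,L]$. Our controllers use nothing else about $c_t$. LSZ additionally require $c_t$ to be a function of $y$ plus a function of $u$.

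Let $(y_t^\pi,u_t^\pi)$ be the trajectory of a policy $\pi$ under the same choices of Nature. Define
$$\mathrm{regret}(\Pi)=\sum_{t=1}^Tc_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(y_t^\pi,u_t^\pi).$$
The *minimax regret* is the best expected regret that a possibly randomized controller can guarantee, maximized over systems of the given dimensions.

**Technical challenges.** Three features of the problem make the usual analysis lossy.

- **Delay and dimension multiply.** A control affects the costs of about $\tau$ later steps. Slowing down the whole learner to absorb this delay multiplies $\tau$ by the complexity of the $d_x$-dimensional control, although the delayed effects pass through a $d_y$-dimensional output.
- **Convexification adds parameters.** A convex parameterization uses about $\tau$ response matrices. Learning them as unrelated matrices costs further factors.
- **Projection breaks linearity.** Once controls are projected to the simplex, counterfactual observations are no longer affine in the parameters.

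**Results and techniques.** Put
$$\Sigma_{\rm M}=\tau d_y\log d_y+d_y\log d_x,\qquad \Sigma_{\rm D}=\Sigma_{\rm M}+\tau\log d_x.$$
For $L=1$ and $T\ge\Sigma_{\rm D}$, the results are as follows.

| Comparator class | LSZ | Our upper bound | Our lower bound |
|---|---|---|---|
| Markov | $\tilde O(\tau^4d_x^{6.5}\sqrt T)$ | $O(\sqrt{T\Sigma_{\rm M}})$ | $\Omega(\sqrt{T\Sigma_{\rm M}})$ |
| Dynamic | $\tilde O(\tau^4d_x^{8}\sqrt T)$ | $O\big(\sqrt{T(\Sigma_{\rm D}+\tau\log\log 16\tau)}\big)$ | $\Omega(\sqrt{T\Sigma_{\rm D}})$ |

Our dynamic comparators may have any internal dimension, whereas LSZ fix it to $d_x$. The lower bound holds for their smaller class too when $d_x\ge4\tau$. Two ideas drive the upper bounds.

1. **Separate forecasts for a control and its effects.** We forecast the comparator's control in dimension $d_x$, where feedback is immediate. We separately forecast its effect on each later observation in dimension $d_y$, where feedback is delayed. A projection reconciles the forecasts, and their regrets add.
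2. **An exact, structured representation of comparators.** The closed-loop response splits into a direct part of bounded total mass and an "echo" that returns through the plant. All echo coefficients, suitably normalized, lie under one vector of mass $d_y$. They therefore share the cost of searching among the $d_x$ actions.

**Related works.** LSZ is the closest work, and we know of no later improvement for its model. We adopt its model and comparator classes, but our proofs do not rely on its lemmas. Under full observation, Golowich et al. (2024) obtain regret $\tilde O(\tau^{7/2}\sqrt{d_xT})$, also for variable control strength. We borrow from them the weights $\lambda_{t,i}$ and the idea of learning a stationary control. Signals that do not depend on past controls come from Simchowitz et al. (2020), and were adapted to the simplex by LSZ.

More recently, Xu (2026) reduces control against general policy classes to learning with switching costs, assuming an observed state and unconstrained inputs. Asgari and Neely (2026) use entropic updates for a constrained scalar storage system. Neither covers the present setting. Earlier reductions of control to learning with delay or memory include Foster and Simchowitz (2020) and Kumar et al. (2023).

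Our projection applies the constraint reduction of Cutkosky and Orabona (2018) in a lifted space. The benefit of sharing a small pool of experts is known from Bousquet and Warmuth (2002), Abernethy et al. (2007), Koolen et al. (2012) and Herbster et al. (2020). Lemma 6 is a version of that phenomenon with fractional comparators and simultaneously active tasks.

**Organization.** Section 2 develops the learning tools. Sections 3 and 4 treat Markov and dynamic comparators, and Section 5 gives the lower bounds. All proofs are in the appendices. By rescaling, we take $L=1$ outside the theorem statements.

## 2 Lifting and Projection

**Motivation.** We want different learners to forecast different linear images of one control. Their forecasts need not be images of a common feasible control. We play the control that fits them best, and charge the disagreement back to the learners as a linear loss.

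**Definitions.** A *channel* $n$ consists of a weight $\rho_n\ge0$ and a matrix $\Phi_n\in\mathbb R^{d_n\times d_x}$.

**Definition 2 (Lifted projection).** Given forecasts $v_n\in\mathbb R^{d_n}$ for finitely many channels, a lifted projection is a saddle point $(u,q)$ of
$$\min_{u\in\Delta^{d_x}}\ \max_{\|q_n\|_\infty\le1}\ \sum_n\rho_n\langle q_n,\,v_n-\Phi_nu\rangle .$$

This bilinear game is solved by linear programming.

### 2.1 Key Properties

**Lemma 3 (Linear surrogate).** Let $(u,q)$ be a lifted projection of $v$. For all $u'\in\Delta^{d_x}$ and all $g_n$ with $\|g_n\|_\infty\le1$,
$$\sum_n\rho_n\langle g_n,\Phi_n(u-u')\rangle\le\sum_n\rho_n\langle g_n+q_n,\,v_n-\Phi_nu'\rangle .$$

Two kinds of learners will produce the forecasts. The first is exponential weights, run while part of the past loss is still unknown.

**Lemma 4 (Exponential weights with missing losses).** Let $p_0$ be a positive prior on a finite set, and let $f_t,m_t$ be arbitrary real vectors indexed by that set. Put $p_t\propto p_0\exp(-\eta(\sum_{t'<t}f_{t'}-m_t))$. Then for every index $i$,
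$$\sum_{t=1}^T\big(\langle f_t,p_t\rangle-f_t(i)\big)\le\frac{\log(1/p_0(i))}{\eta}+\eta\sum_{t=1}^T\|f_t\|_\infty\Big(\tfrac12\|f_t\|_\infty+\|m_t\|_\infty\Big).$$

The second learner exploits structure shared by many coefficient vectors. Absolute values of vectors and matrices, and inequalities between them, are entrywise.

**Definition 5 (Pooled family).** Vectors $(\theta_b)_{b\in\mathcal S}$ in the unit $\ell_1$ ball of $\mathbb R^{d_x}$ are *pooled* if some $\mu\ge0$ with $\|\mu\|_1\le d_y$ satisfies $|\theta_b|\le\mu$ for every $b$.

**Lemma 6 (Pooled learner).** Fix finitely many weights $r_b>0$, $b\in\mathcal S$, with sum $R$. Suppose that each round reveals a vector $\ell_t\in[-2,2]^{d_x}$ and scalars $z_{t,b}\in[-1,1]$ with $\sum_br_b|z_{t,b}|\le10$. There is a polynomial-time learner that chooses $\theta_{t,b}$ in the unit $\ell_1$ ball before round $t$ and satisfies, for every pooled family $(\theta_b)$,
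$$\sum_{t=1}^T\sum_{b\in\mathcal S}r_bz_{t,b}\langle\ell_t,\theta_{t,b}-\theta_b\rangle\lesssim\sqrt{T(d_y\log d_x+R\log d_y)}.$$

### 2.2 Application to Control

For a matrix $X$, define
$$\delta(X)=\tfrac12\max_{i,j}\|X(e_i-e_j)\|_1,\qquad X^\circ=X(I-e_1\mathbf 1^\top).$$
The number $\delta(X)$ is the $\ell_1$ operator norm of $X$ on zero-sum vectors. Hence $\delta(XY)\le\delta(X)\delta(Y)$ whenever $Y$ has equal column sums. The matrix $X^\circ$ agrees with $X$ on zero-sum vectors, and $\|X^\circ\|_{1\to1}\le2\delta(X)$.

Set $\gamma_0=1$ and $w_0=x_1$, and define
$$\bar\lambda_{t,i}=\prod_{j=1}^i(1-\gamma_{t-j}),\qquad\lambda_{t,i}=\gamma_{t-i}\bar\lambda_{t,i-1},$$
with $\lambda_{t,i}=0$ for $i>t$. Then
$$\sum_{i\ge1}\lambda_{t,i}=1,\qquad\bar\lambda_{t,l}\,\lambda_{t-l,i}=\lambda_{t,l+i}\quad(0\le l<t).\tag{1}$$

Let $\sigma_n=\delta(\bar A^n)$, and call $W=\sum_{n=0}^{T-1}\sigma_n\ge1$ the *memory* of the plant. We use channels $n=0,\dots,T-1$. Channel $0$ is the control itself: $\rho_0=1$, $\Phi_0=I$ and $d_0=d_x$. Channel $n\ge1$ is its effect on the observation $n$ steps later:
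$$\rho_n=2\alpha\sigma_{n-1},\qquad\rho_n\Phi_n=\alpha(C\bar A^{n-1}B)^\circ,\qquad d_n=d_y.$$
If $\rho_n=0$, take $\Phi_n=0$. The gradients of the channels are
$$g_{t,0}=g^u_t,\qquad g_{t,n}=\bar\lambda_{t+n,n}\,g^y_{t+n}\quad(1\le n\le T-t),$$
and $g_{t,n}=0$ for $n>T-t$. Thus $g_{t,n}$ is known by the end of step $t+n$.

**Lemma 7 (Reduction to forecasting).** The channels satisfy $\|\Phi_n\|_{1\to1}\le1$ and
$$\alpha W\le1,\qquad\sum_{n\ge1}\rho_n\le2,\qquad\sum_{n\ge1}n\rho_n\le2W.\tag{2}$$
Suppose that at each step $(u_t,q_t)$ is a lifted projection of forecasts $(v_{t,n})_n$, and put $\ell_{t,n}=g_{t,n}+q_{t,n}$. Then every policy $\pi$ with controls in $\Delta^{d_x}$ satisfies
$$\sum_{t=1}^T\big(c_t(y_t,u_t)-c_t(y_t^\pi,u_t^\pi)\big)\le\sum_{t=1}^T\sum_{n=0}^{T-1}\rho_n\langle\ell_{t,n},\,v_{t,n}-\Phi_nu_t^\pi\rangle.\tag{3}$$

The costs are linearized along the realized trajectory, so we never need a projected loss to be convex.

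## 3 Competing with Markov Policies

**Definition 8 (Markov comparators).** The class $\mathcal K_\tau$ consists of the policies $u_t=Ky_t$, $K\in\mathbb S^{d_x,d_y}$, for which some $x^\star\in\Delta^{d_x}$ satisfies $\|(\bar A+\alpha BKC)^\tau x-x^\star\|_1\le\frac14$ for all $x\in\Delta^{d_x}$.

**Theorem 9 (Regret against Markov policies).** Under Assumption 1, there is a deterministic controller that takes $\tau$ as input, runs in time $\mathrm{poly}(T,d_x)$, and guarantees
$$\mathrm{regret}(\mathcal K_\tau)\lesssim L\sqrt{T(\tau d_y\log d_y+d_y\log d_x)}.$$

### 3.1 The Algorithm

**Signals.** The controller simulates a copy of the plant in which the initial state and all disturbances equal $e_1$:
$$\hat x_1=e_1,\qquad\hat x_{t+1}=(1-\gamma_t)(\bar A\hat x_t+\alpha Bu_t)+\gamma_te_1.$$
Its signal is $o_t=y_t-C\hat x_t$, a difference of two distributions. The controls cancel when the two recursions are subtracted, so
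$$o_t=\sum_{i=1}^t\lambda_{t,i}\,C\bar A^{i-1}(w_{t-i}-e_1).\tag{4}$$

**Features.** Fix two scales $2\le h\le H$. We use four families of *blocks*. Each block $b$ has an observable scalar feature $z_{t,b}$ and a radius $r_b$.

| Family | Index | Feature $z_{t,b}$ | Radius $r_b$ | Sum of radii |
|---|---|---|---|---|
| constant | one block | $1$ | $1$ | $1$ |
| clock | $1\le i\le T$ | $\lambda_{t,i}$ | $e^{-i/H}$ | $\le H$ |
| direct | $0\le l\le T$, $j\le d_y$ | $\bar\lambda_{t,l}\,o_{t-l}(j)$ | $\mathbb 1\{l=0\}+h^{-1}e^{-l/h}$ | $\le3d_y$ |
| echo | $1\le l\le T$, $j\le d_y$ | $\bar\lambda_{t,l}\,o_{t-l}(j)$ | $\alpha e^{-l/H}$ | $\le\alpha Hd_y$ |

Features with $l\ge t$ are zero. The echo family is omitted if $\alpha=0$. Let $\mathcal S_{\rm D}$ be the set of echo blocks, and let $\mathcal S_{\rm M}$ be the set of echo and clock blocks. Put $\kappa=10^4$.

**Forecaster.** For $\mathcal S\in\{\mathcal S_{\rm M},\mathcal S_{\rm D}\}$, the forecaster $\mathcal F(H,h,\mathcal S)$ outputs
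$$v_{t,n}=\kappa\sum_br_bz_{t,b}\,\theta_{t,n,b},\qquad\theta_{t,n,b}\in\mathbb R^{d_n},\quad\|\theta_{t,n,b}\|_1\le1.$$

- In channel $0$, the blocks in $\mathcal S$ are handled jointly by the learner of Lemma 6, with losses $\ell_{t,0}$.
- Every other pair $(n,b)$ runs exponential weights over the $2d_n$ vectors $\pm e_k$, as in the EG$^\pm$ method of Kivinen and Warmuth (1997), and outputs their weighted mean. The prior is uniform and the loss of a vector $\theta$ is $z_{t,b}\langle\ell_{t,n},\theta\rangle$. The part $q_{t,n}$ of $\ell_{t,n}$ is included at once, and the part $g_{t,n}$ when it arrives.

For a family whose radii sum to $R$, the step size in channel $n$ is
$$\eta=\sqrt{\frac{R\log(2d_n)}{(1+\bar n)T}},\qquad\bar n=\begin{cases}\min\{n,1\}&\text{for the clock family,}\\ n&\text{otherwise.}\end{cases}\tag{5}$$

**Algorithm 1.** Given a forecaster, do the following for $t=1,\dots,T$.

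1. Observe $y_t$, and compute $o_t$ and the features.
2. Obtain the forecasts $(v_{t,n})_n$ and compute a lifted projection $(u_t,q_t)$.
3. Play $u_t$ and obtain $(g^y_t,g^u_t)$.
4. Send $q_t$ and the newly available gradients $g_{t-n,n}$, $0\le n<t$, to the forecaster.

Let $H_\tau$ be the power of two in $[6\tau,12\tau)$. Theorem 9 uses the forecaster $\mathcal F(H_\tau,H_\tau,\mathcal S_{\rm M})$.

### 3.2 Proof Overview

**Definition 10 (Representable policy).** A policy $\pi$ is $(H,h,\mathcal S)$*-representable* if
$$u_t^\pi=\kappa\sum_br_bz_{t,b}\,\theta_b\qquad(t\le T)$$
for some vectors $\theta_b$ in the unit $\ell_1$ ball such that $(\theta_b)_{b\in\mathcal S}$ is pooled.

The first ingredient is an exact representation, with no truncation error.

**Lemma 11 (Representation of Markov policies).** If $\pi\in\mathcal K_\tau$, then $W\le3\tau$ and $\pi$ is $(H_\tau,H_\tau,\mathcal S_{\rm M})$-representable.

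The second ingredient bounds the right side of (3).

**Lemma 12 (Regret of a forecaster).** Suppose that $W\le H$ and that $\pi$ is $(H,h,\mathcal S)$-representable. For any sequences $g_t^y,g_t^u,q_{t,n}$ with entries in $[-1,1]$, the outputs of $\mathcal F(H,h,\mathcal S)$ satisfy
$$\sum_{t,n}\rho_n\langle\ell_{t,n},v_{t,n}-\Phi_nu_t^\pi\rangle\lesssim\begin{cases}\sqrt{T(Hd_y\log d_y+d_y\log d_x)}&\text{if }\mathcal S=\mathcal S_{\rm M},\\ \sqrt{T(Hd_y\log d_y+(H+d_y)\log d_x)}&\text{if }\mathcal S=\mathcal S_{\rm D}.\end{cases}$$

A family with total radius $R$ and delay $W$ ordinarily costs about $\sqrt{RWT}$. The two large families avoid a second factor of $\tau$ for different reasons. For the echo, the radius is proportional to $\alpha$, while $W\le1/\alpha$. For the clock, the disturbance that activates a feature also weakens the influence of all earlier controls, so identity (1) bounds the effective delay by one.

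## 4 Extending to Dynamic Controllers

### 4.1 The Comparator Class

Under partial observation, past measurements carry information that the current one lacks. This motivates comparators with an internal state.

**Definition 13 (Mixing simplex LDC).** A *simplex linear dynamic controller* (LDC) of order $d_s\ge1$ consists of a vector $s_1\in\Delta^{d_s}$ and real matrices $A_\pi,B_\pi,C_\pi,D_\pi$ such that
$$A_\pi s+B_\pi y\in\Delta^{d_s},\qquad C_\pi s+D_\pi y\in\Delta^{d_x}\qquad\text{for all }s\in\Delta^{d_s},\ y\in\Delta^{d_y}.$$
It acts by
$$u_t=C_\pi s_t+D_\pi y_t,\qquad s_{t+1}=(1-\gamma_t)(A_\pi s_t+B_\pi y_t)+\gamma_ts_1.$$
Its closed-loop matrix is
$$F=\begin{bmatrix}\bar A+\alpha BD_\pi C&\alpha BC_\pi\\ B_\pi C&A_\pi\end{bmatrix},$$
which maps $\Omega=\Delta^{d_x}\times\Delta^{d_s}$ into itself. The controller is *$\tau$-mixing* if some $\omega^\star\in\Omega$ satisfies $\|F^\tau\omega-\omega^\star\|_1\le\frac14$ for all $\omega\in\Omega$. We write $\Pi_\tau$ for the class of $\tau$-mixing simplex LDCs of all orders.

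The class of LSZ is the case where $d_s=d_x$ and $s_1$ is uniform. Their internal update displays factors $1-\alpha$ and $\alpha$. We absorb these into $A_\pi$ and $B_\pi$, as their closed-loop matrix does. A Markov policy is the order-one controller $(A_\pi,B_\pi,C_\pi,D_\pi)=(1,0,0,K)$, so $\mathcal K_\tau\subseteq\Pi_\tau$.

### 4.2 Algorithm and Result

Put $\Lambda(x)=\log\log(16x)$ for $x\ge1$.

**Algorithm 2.** Run Algorithm 1 with the following combined forecaster.

1. Maintain $\mathcal F(2^m,2^k,\mathcal S_{\rm D})$ for all integers $1\le k\le m\le\log_2(12T)$. All of them receive the same losses. Call their forecasts $v^{m,k}_{t,n}$.
2. Maintain exponential weights $p_t$ on the pairs $(m,k)$, with prior proportional to $m^{-3}$ and step size $\sqrt{\Lambda(W)/(WT)}$. The loss of a pair is $\sum_n\rho_n\langle\ell_{t,n},v_{t,n}^{m,k}\rangle$, and each of its terms is included once it is known.
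3. Output $v_{t,n}=\sum_{m,k}p_t(m,k)\,v_{t,n}^{m,k}$.

**Theorem 14 (Regret against dynamic controllers).** Under Assumption 1, Algorithm 2 is deterministic, runs in time $\mathrm{poly}(T,d_x)$, and guarantees simultaneously for all $\tau\ge1$ that
$$\mathrm{regret}(\Pi_\tau)\lesssim L\sqrt{T\big(\tau d_y\log d_y+(\tau+d_y)\log d_x+\tau\log\log(16\tau)\big)}.$$

### 4.3 Additional Ingredients

**Lemma 15 (Representation of dynamic controllers).** If $\pi\in\Pi_\tau$, then $W\le3\tau$, and $\pi$ is $(H_\tau,h,\mathcal S_{\rm D})$-representable for some power of two $h\in[2,H_\tau]$.

The simplex constraints force the internal state to mix in each new observation at a fixed rate $\beta$. The direct response to past observations therefore has bounded total mass, whatever the order of the controller. This mass is spread over a time scale $h$ of order $\min\{1/\beta,\tau\}$, which Algorithm 2 learns.

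An internal state can also count the steps since a disturbance and prescribe a different action for each count. The clock coefficients then need not be pooled. This is the source of the term $\tau\log d_x$.

## 5 Lower Bounds

**Theorem 16 (Lower bounds).** For all $T,\tau\ge1$ and $2\le d_y\le d_x$, the minimax regret is at least a universal constant times

- $L\min\{T,\sqrt{T\Sigma_{\rm M}}\}$ against $\mathcal K_\tau$;
- $L\min\{T,\sqrt{T\Sigma_{\rm D}}\}$ against $\Pi_\tau$.

Both bounds hold with nonnegative affine costs. The second holds even for controllers with uniform $s_1$ and any one order $d_s\ge4\tau$.

Regret never exceeds $4LT$, and $\Lambda(\tau)\lesssim\log d_x$ when $\tau\le2^{d_x}$. Theorems 9, 14 and 16 therefore give the following.

**Corollary 17 (Minimax rates).** The minimax regret against $\mathcal K_\tau$ is $\Theta(L\min\{T,\sqrt{T\Sigma_{\rm M}}\})$. If $\tau\le2^{d_x}$, the minimax regret against $\Pi_\tau$ is $\Theta(L\min\{T,\sqrt{T\Sigma_{\rm D}}\})$.

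Dynamic comparators can thus be strictly harder. For $d_y=2$, $d_x=2^\tau$ and $T\ge\tau^2$, the two rates are $L\sqrt{\tau T}$ and $L\tau\sqrt T$.

## 6 Conclusion

The regret of partially observed population control is governed by the mixing time and the number of measurements. The hidden dimension enters only through its logarithm, and our upper bound does not depend on the order of the comparator.

Two gaps remain. We have not removed the term $\tau\log\log(16\tau)$, which matters only when $\tau$ is superexponential in $d_x$. We also have not determined the exact rate when the order of the comparator is fixed below $4\tau$. The constants and the polynomial running time have not been optimized.

## Appendix A: Proofs from Section 2

### A.1 Proof of Lemma 3

By Hölder's inequality, the optimality of $q$ against $u$, and the optimality of $u$ against $q$,
$$\sum_n\rho_n\langle g_n,\Phi_nu-v_n\rangle\le\sum_n\rho_n\|v_n-\Phi_nu\|_1=\sum_n\rho_n\langle q_n,v_n-\Phi_nu\rangle\le\sum_n\rho_n\langle q_n,v_n-\Phi_nu'\rangle.$$
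Add $\sum_n\rho_n\langle g_n,v_n-\Phi_nu'\rangle$ to both sides. ∎

An approximate saddle point adds only its duality gap to this inequality. A gap of $1/T$ is enough for all our results.

### A.2 Proof of Lemma 4

As is usual for delayed feedback (see Joulani et al., 2016), we compare with the undelayed weights $p'_t\propto p_0\exp(-\eta\sum_{t'<t}f_{t'})$. Hoeffding's lemma gives
$$\log\langle p_t',e^{-\eta f_t}\rangle\le-\eta\langle f_t,p_t'\rangle+\tfrac12\eta^2\|f_t\|_\infty^2.$$
The left sides sum to $\log\langle p_0,e^{-\eta\sum_tf_t}\rangle\ge\log p_0(i)-\eta\sum_tf_t(i)$. This proves the bound for $p_t'$, without the terms involving $m_t$.

Now join $p_t'$ to $p_t$ by the path $p^\epsilon\propto p_t'e^{\epsilon\eta m_t}$, $0\le\epsilon\le1$. Its derivative has $\ell_1$ norm
$$\eta\,\mathbb E_{p^\epsilon}\big|m_t-\mathbb E_{p^\epsilon}m_t\big|\le\eta\sqrt{\mathrm{Var}_{p^\epsilon}(m_t)}\le\eta\|m_t\|_\infty.$$
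Hence $\langle f_t,p_t-p_t'\rangle\le\eta\|f_t\|_\infty\|m_t\|_\infty$. ∎

### A.3 Proof of Lemma 6

We follow the regularized leader. The domain is modeled on the standard linear relaxation of $k$-median, and the regularizer is a dilated entropy in the spirit of Hoda et al. (2010).

Let $\mathcal X$ be the polytope of points $X=(\nu,(\phi_b)_b)$, with $\nu,\phi_b\in\mathbb R^{2d_x}$, such that
$$0\le\phi_b\le\nu,\qquad\|\phi_b\|_1\le1,\qquad\|\nu\|_1\le2d_y.$$
A point encodes the vectors $\theta_b=[I,-I]\phi_b$. Every pooled family is encoded, by taking $\phi_b=(\theta_b^+,\theta_b^-)$ and $\nu=(\mu,\mu)$. The loss in round $t$ is the linear function
$$f_t(X)=\sum_br_bz_{t,b}\langle\ell_t,[I,-I]\phi_b\rangle.$$
The regularizer, extended continuously to the boundary, is
$$\Psi(X)=\sum_k\nu_k\log\nu_k+\sum_br_b\sum_k\phi_{bk}\log\frac{\phi_{bk}}{\nu_k}.$$
The learner plays $X_t\in\arg\min_{\mathcal X}G_t$, where $G_t=\Psi+\eta\sum_{t'<t}f_{t'}$.

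**Range.** By the log-sum inequality and the constraints, the first sum in $\Psi$ lies in $[-2d_y\log(2d_x)-1/e,\ 2d_y\log(2d_y)]$. Each inner sum lies in $[-\log(2d_y)-1/e,\ 0]$. Thus
$$\max\Psi-\min\Psi\le V:=5d_y\log(2d_x)+2R\log(2d_y).$$

**Curvature.** At an interior point, the second derivative of $\Psi$ in a direction $\dot X=(\dot\nu,\dot\phi)$ is $Q=Q_0+\sum_br_bQ_b$, where
$$Q_0=\sum_k\frac{\dot\nu_k^2}{\nu_k},\qquad Q_b=\sum_k\phi_{bk}\Big(\frac{\dot\phi_{bk}}{\phi_{bk}}-\frac{\dot\nu_k}{\nu_k}\Big)^2.$$
By Cauchy–Schwarz, $\|\phi_b\|_1\le1$ and $\phi_b\le\nu$,
$$\|\dot\phi_b\|_1\le\sum_k\phi_{bk}\Big|\frac{\dot\phi_{bk}}{\phi_{bk}}-\frac{\dot\nu_k}{\nu_k}\Big|+\sum_k\phi_{bk}\frac{|\dot\nu_k|}{\nu_k}\le\sqrt{Q_b}+\sqrt{Q_0}.$$
The assumptions on $z_{t,b}$ and two more applications of Cauchy–Schwarz give
$$|f_t(\dot X)|\le2\Big(\sqrt{10\textstyle\sum_br_bQ_b}+10\sqrt{Q_0}\Big)\le21\sqrt Q.$$
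So $\Psi-f_t^2/882$ is convex in the interior of $\mathcal X$, and by continuity on all of $\mathcal X$. It follows that
$$G_{t'}(X)-G_{t'}(X_{t'})\ge f_t(X-X_{t'})^2/882\qquad\text{for all }t,t'\text{ and }X\in\mathcal X.\tag{6}$$

**Regret.** Put $a=f_t(X_t-X_{t+1})$. Adding (6) for $(t',X)=(t,X_{t+1})$ and for $(t',X)=(t+1,X_t)$ gives $\eta a\ge a^2/441$. Hence $a\le441\eta$.

Also $\eta f_t(X_{t+1})\le G_{t+1}(X_{t+1})-G_t(X_t)$. Summing over $t$ shows that $\sum_tf_t(X_{t+1}-X)\le V/\eta$ for every $X\in\mathcal X$. The regret is therefore at most $V/\eta+441\eta T$, which equals $42\sqrt{VT}$ for $\eta=\sqrt{V/(441T)}$.

Finally, by (6), minimizing each $G_t$ only to accuracy $T^{-2}$ adds $O(1)$ to the regret. This is a convex program over an explicit polytope, and it is solvable to that accuracy in polynomial time. ∎

### A.4 Proof of Lemma 7

We have $\delta(C\bar A^{n-1}B)\le\sigma_{n-1}$, so $\|\Phi_n\|_{1\to1}\le1$. Since $\sigma_n\le(1-\alpha)^{n-j}\sigma_j$ for $n\ge j$,
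$$\alpha\sum_{n=j}^{T-1}\sigma_n\le\sigma_j.$$
The case $j=0$ gives the first two inequalities of (2). Summing over $j$ gives the third.

Subtract the state recursions of the two trajectories. Each $u_t-u_t^\pi$ has zero sum, so
$$y_t-y_t^\pi=\sum_{n=1}^{t-1}\bar\lambda_{t,n}\,\alpha C\bar A^{n-1}B(u_{t-n}-u^\pi_{t-n})=\sum_{n=1}^{t-1}\bar\lambda_{t,n}\,\rho_n\Phi_n(u_{t-n}-u^\pi_{t-n}).$$
By convexity and a change of index, the left side of (3) is at most
$$\sum_t\big(\langle g_t^y,y_t-y_t^\pi\rangle+\langle g_t^u,u_t-u_t^\pi\rangle\big)=\sum_{t,n}\rho_n\langle g_{t,n},\Phi_n(u_t-u_t^\pi)\rangle.$$
Apply Lemma 3 for each $t$. ∎

## Appendix B: Representation of Comparators

We prove Lemmas 11 and 15 together. Fix $\pi\in\Pi_\tau$ and write $H=H_\tau\ge8$.

**Step 1: a nonnegative form.** Let $a$ be the vector of row minima of $A_\pi$. Replace $A_\pi$ by $A_\pi-a\mathbf 1^\top$ and $B_\pi$ by $B_\pi+a\mathbf 1^\top$. This does not change $A_\pi s+B_\pi y$ for distributions $s$ and $y$.

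Since $A_\pi e_i+B_\pi e_j$ is a distribution for all $i,j$, both new matrices are nonnegative. For the same reason their column sums are constant, equal to $1-\beta$ and $\beta$ for some $\beta\in[0,1]$. Treat $(C_\pi,D_\pi)$ in the same way. The policy and the action of $F$ on $\Omega$ are unchanged. A Markov policy $(1,0,0,K)$ already has this form, with $\beta=0$.

**Step 2: consequences of mixing.** Let $\mathcal Z$ be the space of pairs $(\xi,\zeta)\in\mathbb R^{d_x}\times\mathbb R^{d_s}$ of zero-sum vectors, with norm $\max\{\|\xi\|_1,\|\zeta\|_1\}$. Its unit ball is $\frac12(\Omega-\Omega)$. Hence $F$ has norm at most $1$ on $\mathcal Z$, and $F^\tau$ has norm at most $\frac14$. It follows that
$$\|F^n\|_{\mathcal Z}\le4^{-\lfloor n/\tau\rfloor}\le4e^{-n/H}.\tag{7}$$
The matrix $E=[D_\pi C,\ C_\pi]$ maps $\Omega$ into $\Delta^{d_x}$, so it has norm at most $1$ from $\mathcal Z$ to $\ell_1$.

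We next show that the two open loops also forget. For the plant, this is a form of the observation of Golowich et al. (2024) that either $A$ mixes or $\alpha$ is large.

Fix $s\in\Delta^{d_s}$. By nonnegativity, the first component of $F^\tau(x,s)$ equals $\bar A^\tau x$ plus a nonnegative vector of mass $1-c$, where $c=(1-\alpha)^\tau$. For any two distributions $x,x'$ we therefore have
$$\|\bar A^\tau(x-x')\|_1\le\min\{2c,\ \tfrac12+2(1-c)\}\le\tfrac54.$$
Thus $\sigma_\tau\le\frac58$. The same argument on the second component, with $c=(1-\beta)^\tau$, gives $\delta(A_\pi^\tau)\le\frac58$. Since $H\ge6\tau$,
$$\max\{\sigma_n,\ \delta(A_\pi^n)\}\le(5/8)^{\lfloor n/\tau\rfloor}\le2e^{-2n/H}.\tag{8}$$
In particular $W\le\frac83\tau$.

**Step 3: the direct response.** Define $K_0=D_\pi$ and $K_l=C_\pi A_\pi^{l-1}B_\pi$ for $l\ge1$. Let $h$ be the smaller of $H$ and the least power of two that is at least $2/\beta$. If $\beta=0$, let $h=H$. Then $h\ge2$ and $\beta\le4/h$.

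We claim that $\delta(A_\pi^n)\le2e^{-2n/h}$. If $h\ge2/\beta$, this follows from $\delta(A_\pi^n)\le(1-\beta)^n$. Otherwise $h=H$ and it follows from (8). Consequently $\delta(K_0)\le1$, and
$$\delta(K_l)\le\beta\,\delta(A_\pi^{l-1})\le\frac{22}he^{-2l/h}\quad(l\ge1),\qquad\sum_{l\ge0}e^{l/H}\delta(K_l)\le23.\tag{9}$$
Define
$$\mu=\frac1{46}\sum_{l\ge0}e^{l/H}|K_l^\circ|\mathbf 1.$$
Each of the $d_y$ columns of $K_l^\circ$ has norm at most $2\delta(K_l)$. So (9) gives $\|\mu\|_1\le d_y$.

**Step 4: the echo.** Put $P=\begin{bmatrix}\alpha BD_\pi\\B_\pi\end{bmatrix}$. Induction on $n$ gives the following two identities. The first is the telescoping expansion also used by LSZ.
$$F^n\begin{bmatrix}I\\0\end{bmatrix}=\begin{bmatrix}\bar A^n\\0\end{bmatrix}+\sum_{m=1}^nF^{m-1}PC\bar A^{n-m},\tag{10}$$
$$F^nP=\begin{bmatrix}0\\A_\pi^nB_\pi\end{bmatrix}+\sum_{k=0}^nF^{n-k}\begin{bmatrix}\alpha BK_k\\0\end{bmatrix}.\tag{11}$$

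For $m\ge1$ let $Y_m=[C,\ 0]F^{m-1}P$. This matrix maps zero-sum vectors to zero-sum vectors. By (11), (7) and (9),
$$\delta(Y_m)\le4\alpha\sum_{k=0}^{m-1}e^{-(m-1-k)/H}\delta(K_k)\le92\,\alpha e^{-(m-1)/H}\le105\,\alpha e^{-m/H}.$$

Define $M_l=\sum_{k=0}^{l-1}K_kY_{l-k}$, so that $M_0=0$. Then
$$M_l^\circ e_j=\sum_{k=0}^{l-1}K_k^\circ\,Y_{l-k}(e_j-e_1).$$
The vector $Y_{l-k}(e_j-e_1)$ has $\ell_1$ norm, and hence $\ell_\infty$ norm, at most $210\,\alpha e^{-(l-k)/H}$. Since $210\cdot46\le\kappa$, inequality (9) and the definition of $\mu$ give
$$\|M_l^\circ e_j\|_1\le\kappa\alpha e^{-l/H},\qquad|M_l^\circ e_j|\le\kappa\alpha e^{-l/H}\mu.\tag{12}$$

**Step 5: unrolling the controls.** The closed-loop state is $(x_t^\pi,s_t)=\sum_{i=1}^t\lambda_{t,i}F^{i-1}(w_{t-i},s_1)$, and $u_t^\pi=E(x_t^\pi,s_t)$. Let $\omega_\infty\in\Omega$ be a fixed point of $F$, which exists by Brouwer's theorem. Put
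$$k_i=EF^{i-1}\big((e_1,s_1)-\omega_\infty\big).$$
By (1),
$$u_t^\pi=E\omega_\infty+\sum_{i=1}^t\lambda_{t,i}k_i+\sum_{i=1}^t\lambda_{t,i}EF^{i-1}(w_{t-i}-e_1,0).\tag{13}$$

To evaluate the last sum, write $(\xi_n,\zeta_n)=F^n(\xi,0)$. The recursion $\zeta_{n+1}=A_\pi\zeta_n+B_\pi C\xi_n$ and identity (10) give, respectively,
$$E(\xi_n,\zeta_n)=\sum_{k=0}^nK_kC\xi_{n-k},\qquad C\xi_n=C\bar A^n\xi+\sum_{m=1}^nY_mC\bar A^{n-m}\xi.$$
Together these yield $EF^n(\xi,0)=\sum_{l=0}^n(K_l+M_l)C\bar A^{n-l}\xi$.

Substitute this into (13), exchange the sums, and apply (1) and (4). The signals have zero sum, so
$$u_t^\pi=E\omega_\infty+\sum_{i=1}^t\lambda_{t,i}k_i+\sum_{l=0}^{t-1}\bar\lambda_{t,l}\,(K_l^\circ+M_l^\circ)\,o_{t-l}.$$

This is the required representation. The vector $\kappa r_b\theta_b$ equals $E\omega_\infty$, $k_i$, $K_l^\circ e_j$ and $M_l^\circ e_j$ in the four families. In each family $\|\theta_b\|_1\le1$:

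- $E\omega_\infty$ is a distribution.
- By (7), $\|k_i\|_1\le8e^{-(i-1)/H}\le10e^{-i/H}$.
- The direct coefficients are bounded by $\delta(K_0)\le1$ and (9).
- The echo coefficients are bounded and pooled by (12).

This proves Lemma 15.

For a Markov policy, $h=H$. Moreover $k_i=K_0C\xi$ for a zero-sum vector $\xi$ with $\|\xi\|_1\le10e^{-i/H}$. Hence
$$|k_i|\le10e^{-i/H}|K_0^\circ|\mathbf 1\le460\,e^{-i/H}\mu.$$
The clock coefficients $\theta_b$ thus lie under the same vector $\mu$, which proves Lemma 11. ∎

## Appendix C: Proof of Theorem 9

### C.1 Size of the Features

For all $2\le h\le H$ and all $t$,
$$|z_{t,b}|\le1,\qquad\sum_br_b|z_{t,b}|\le10.\tag{14}$$
The first bound holds because $o_t$ is a difference of distributions. For the second, the constant and clock families contribute at most $1$ each. The direct family contributes at most $6$, because $\|o_t\|_1\le2$ and its radii sum to at most $3$ for each $j$. By (4) and (1), the echo family contributes at most
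$$\alpha\sum_{l<t}\bar\lambda_{t,l}\|o_{t-l}\|_1\le2\alpha\sum_{l\ge0}\sum_{i\ge1}\lambda_{t,l+i}(1-\alpha)^{i-1}=2\sum_{k\ge1}\lambda_{t,k}\sum_{i=1}^k\alpha(1-\alpha)^{i-1}\le2.$$

### C.2 Proof of Lemma 12

The quantity to be bounded equals
$$\kappa\sum_n\rho_n\sum_br_b\sum_tz_{t,b}\langle\ell_{t,n},\,\theta_{t,n,b}-\Phi_n\theta_b\rangle.$$
Each $\Phi_n\theta_b$ lies in the unit $\ell_1$ ball, so it is a convex combination of the vectors $\pm e_k$. Lemmas 4 and 6 hold for every loss sequence, so it does not matter that the losses depend on the forecasts.

**Missing losses.** Consider a pair $(n,b)$ that runs exponential weights. At step $t$ it lacks only the terms $z_{t-j,b}\,g_{t-j,n}$ with $1\le j\le\min\{n,t-1\}$. For these $j$, either $g_{t-j,n}=0$ or
$$\|g_{t-j,n}\|_\infty\le\prod_{k=t-j}^{t-j+n-1}(1-\gamma_k)\le\bar\lambda_{t,j}.$$
The missing vector therefore has sup norm at most $\sum_j\bar\lambda_{t,j}|z_{t-j,b}|\le n$. For the clock block $i$, this sum equals $\sum_j\lambda_{t,i+j}\le1$ by (1). In every case it is at most the number $\bar n$ in (5).

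**One family in one channel.** The loss in round $t$ has sup norm at most $2|z_{t,b}|$. Apply Lemma 4 to each block of a family, multiply by $r_b$, and sum. By (14) and (5), the total is at most
$$\frac{R\log(2d_n)}\eta+20\eta(1+\bar n)T=21\sqrt{(1+\bar n)RT\log(2d_n)}.\tag{15}$$

**Channels $n\ge1$.** Cauchy–Schwarz and (2) give $\sum_{n\ge1}\rho_n\sqrt{1+n}\le\sqrt{8W}$. Sum (15) over the four families and over $n\ge1$ with weights $\rho_n$. The result is at most a constant times
$$\sqrt{T\log d_y}\,\Big(\sqrt W+\sqrt H+\sqrt{Wd_y}+\sqrt{\alpha WHd_y}\Big)\lesssim\sqrt{THd_y\log d_y},$$
where we used $W\le H$ and $\alpha W\le1$.

**Channel $0$.** Here $\bar n=0$. By (15), the constant and direct families contribute $O(\sqrt{Td_y\log d_x})$. The radii in $\mathcal S$ sum to at most $2Hd_y$. By (14) and Lemma 6, these blocks contribute $O\big(\sqrt{T(d_y\log d_x+Hd_y\log d_y)}\big)$. If $\mathcal S=\mathcal S_{\rm D}$, the clock family remains, and by (15) it contributes $O(\sqrt{TH\log d_x})$. ∎

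### C.3 Completing the Proof

Fix $\pi\in\mathcal K_\tau$. By Lemma 11, we may apply Lemma 12 with $h=H=H_\tau<12\tau$ and $\mathcal S=\mathcal S_{\rm M}$. Lemma 7 then bounds the regret against $\pi$ by $O(\sqrt{T\Sigma_{\rm M}})$.

Each step updates $O(T^2d_y)$ exponential-weights learners of dimension at most $2d_x$, and solves one linear program and one convex program. The running time is therefore polynomial. ∎

## Appendix D: Proof of Theorem 14

If $\tau>T$, the trivial bound $4T$ suffices. Otherwise fix $\pi\in\Pi_\tau$. Lemma 15 gives a pair $(m,k)$ with $2^m=H_\tau<12T$ such that $\pi$ is $(2^m,2^k,\mathcal S_{\rm D})$-representable. By Lemma 7, the regret against $\pi$ is at most
$$\sum_{t,n}\rho_n\langle\ell_{t,n},v_{t,n}-v_{t,n}^{m,k}\rangle+\sum_{t,n}\rho_n\langle\ell_{t,n},v_{t,n}^{m,k}-\Phi_nu_t^\pi\rangle.$$
The second sum is $O(\sqrt{T\Sigma_{\rm D}})$ by Lemma 12.

The first sum is the regret of the outer exponential weights. By (14), every forecast has $\ell_1$ norm at most $10\kappa$. By (2), the outer losses then have sup norm at most $60\kappa$. The missing vectors have sup norm at most $10\kappa\sum_nn\rho_n\le20\kappa W$.

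The prior mass of $(m,k)$ is at least $1/(2m^3)$, and $\log(2m^3)\lesssim\Lambda(\tau)$. Lemma 4 therefore bounds the first sum by a constant times
$$\Lambda(\tau)\sqrt{\frac{WT}{\Lambda(W)}}+\sqrt{\Lambda(W)\,WT}.$$
Both $x/\Lambda(x)$ and $x\Lambda(x)$ increase on $[1,\infty)$, and $W\le3\tau$. This expression is thus $O(\sqrt{\tau T\Lambda(\tau)})$.

The algorithm does not use $\tau$. It runs $O(\log^2(2T))$ forecasters, so its running time is polynomial. ∎

## Appendix E: Proof of Theorem 16

We use the random-sign argument of Ben-David et al. (2009). One construction holds each sign for a whole episode, as in the lower bound for delayed prediction of Weinberger and Ordentlich (2002).

### E.1 Common Setup

The comparator classes grow with $\tau$, and the claimed bounds are already of order $T$ at $\tau=T$. So we may assume $\tau\le T$.

We give one construction for each term of $\Sigma_{\rm D}$. Each fixes a system and draws the costs at random in advance. A lower bound on the expected regret then yields, for each controller, a fixed bad cost sequence.

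A sum $S$ of $k$ independent uniform signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{k/3}$. Hence, if $N$ such signs are split as evenly as possible into $J$ groups with sums $S_1,\dots,S_J$, then
$$\sum_{i=1}^J\mathbb E|S_i|\ge\min\{N,\sqrt{NJ/6}\}.\tag{16}$$

For $d\ge2$, *bit vectors* in dimension $d$ are vectors $\chi_1,\dots,\chi_{\lfloor\log_2d\rfloor}\in\{\pm1\}^d$ such that every sign pattern equals $(\chi_k(a))_k$ for some coordinate $a$. We set $\operatorname{sgn}0=1$.

In all three constructions, $Ce_a=e_a$ for $a\le d_y$ and $Ce_a=e_1$ otherwise. Nature starts each new *episode* by setting $\gamma=1$ on the preceding step, and sets $\gamma=0$ at all other steps. This resets the plant to a state of Nature's choice and resets every LDC to $s_1$. Unspecified costs are zero.

### E.2 The Term $d_y\log d_x$

Take $A=B=e_1\mathbf 1^\top$ and $\alpha=\frac12$, so that every Markov policy is $1$-mixing. Use episodes of length one and bit vectors in dimension $d_x$.

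Split the steps evenly among the pairs $(j,k)$ with $j\le d_y$ and $k\le\log_2d_x$. A step of type $(j,k)$ has state $e_j$ and cost $1+\epsilon\langle\chi_k,u\rangle$, where $\epsilon$ is a fresh sign. The learner's expected cost is $T$.

Let $S_{j,k}$ be the sum of the signs of type $(j,k)$. In hindsight, choose $Ke_j=e_{a(j)}$ with $\chi_k(a(j))=-\operatorname{sgn}S_{j,k}$ for all $k$. This policy pays $T-\sum_{j,k}|S_{j,k}|$. By (16), the expected regret against $\mathcal K_\tau$ is
$$\gtrsim\min\{T,\sqrt{Td_y\log d_x}\}.$$

### E.3 The Term $\tau d_y\log d_y$

For $\tau<64$, the previous construction suffices. Otherwise take
$$\alpha=8/\tau,\qquad A=(1-\alpha)I+\alpha e_1\mathbf 1^\top,\qquad B=I.$$
Put $\psi=(1-\alpha)^2$ and $m=\lfloor\tau/64\rfloor$. Then $\psi^m\ge\frac34$ and $\frac1{16}\le\alpha m\le\frac18$.

Every matrix $\bar A+\alpha KC$ is stochastic and dominates $\alpha(1-\alpha)e_1\mathbf 1^\top$. Its coefficient $\delta$ is therefore at most $1-7/\tau$. Since $2e^{-7}<\frac14$, every Markov policy lies in $\mathcal K_\tau$.

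Use $N=\lfloor T/(2m)\rfloor$ episodes of length $2m$ and bit vectors in dimension $d_y$. Split the episodes evenly among the pairs $(j,k)$ with $j\le d_y$ and $k\le\log_2d_y$. An episode of type $(j,k)$ starts at $e_j$ and has one fresh sign $\epsilon$. Number its steps $t=1,\dots,2m$. Within the episode,
$$x_{t+1}=\psi x_t+\alpha u_t+\alpha(1-\alpha)e_1.$$
Hence, up to a term that does not depend on the controls, $\sum_{t=m+1}^{2m}y_t$ equals $\sum_{t=1}^{2m}a_tCu_t$, where
$$a_t=\alpha\sum_{t'=\max\{t,m\}+1}^{2m}\psi^{t'-t-1}.$$
We have $0\le a_t\le\frac18$ for all $t$. For $t\le m$ we have $a_t\ge\alpha m\psi^{2m}\ge\frac1{32}$.

The cost is zero in the first half of the episode. In the second half it is
$$c_t(y,u)=2+\epsilon\langle\chi_k,\,y-a_tCu\rangle.$$
The control term cancels exactly the effect of every control played in the second half. Up to a term common to all controllers, the cost of the episode is
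$$\epsilon\sum_{t=1}^ma_t\langle\chi_k,Cu_t\rangle.\tag{17}$$
The learner chooses $u_1,\dots,u_m$ before seeing $\epsilon$, so (17) has mean zero for the learner.

Define $S_{j,k}$ and $K$ as in E.2, now with actions $a(j)\le d_y$. The trajectory of $K$ is the same in all episodes that start at $e_j$. It satisfies $y_t(j)\ge\psi^m\ge\frac34$ for $t\le m$, and so
$$\operatorname{sgn}(S_{j,k})\,\langle\chi_k,CKy_t\rangle\le-\tfrac34+\tfrac14=-\tfrac12.$$
For this policy, (17) sums over the episodes to at most $-\frac m{64}\sum_{j,k}|S_{j,k}|$. By (16), the expected regret against $\mathcal K_\tau$ is
$$\gtrsim m\min\{N,\sqrt{Nd_y\log d_y}\}\gtrsim\min\{T,\sqrt{T\tau d_y\log d_y}\}.$$

### E.4 The Term $\tau\log d_x$

For $\tau=1$, E.2 suffices. Let $\tau\ge2$, and take the system and bit vectors of E.2.

Consider controllers of order $d_s\ge4\tau$ with uniform $s_1$, with $B_\pi=0$, $D_\pi=0$ and a stochastic $C_\pi$, and with
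$$A_\pi e_i=\begin{cases}e_{\min\{i+1,\tau-1\}}&i<\tau,\\ e_1&i\ge\tau.\end{cases}$$
The matrix $F^\tau$ is constant on $\Omega$, so these controllers are $\tau$-mixing. For $1\le i<\tau$, the distribution $A_\pi^is_1$ puts mass at least $\frac34$ on coordinate $i$.

Use $N=\lfloor T/\tau\rfloor$ episodes of length $\tau$, split evenly among the bits $k\le\log_2d_x$. For $1\le i<\tau$, step $i+1$ of an episode of type $k$ has cost $1+\epsilon\langle\chi_k,u\rangle$, with a fresh sign at every step. The signed part of the learner's cost has mean zero.

Let $S_{i,k}$ be the sum of the signs at step $i+1$ of the episodes of type $k$. Choose $C_\pi e_i=e_{a(i)}$ with $\chi_k(a(i))=-\operatorname{sgn}S_{i,k}$ for all $k$. At step $i+1$ this controller plays $C_\pi A_\pi^is_1$, which has mass at least $\frac34$ on $a(i)$. The signed part of its cost is therefore at most $-\frac12\sum_{i,k}|S_{i,k}|$.

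Applying (16) for each $i$, the expected regret is
$$\gtrsim(\tau-1)\min\{N,\sqrt{N\log d_x}\}\gtrsim\min\{T,\sqrt{T\tau\log d_x}\}.$$

### E.5 Combining the Constructions

The better of E.2 and E.3 gives the bound for $\mathcal K_\tau$.

A policy $K\in\mathcal K_\tau$ is also realized by the $\tau$-mixing LDC $(s_1\mathbf 1^\top,0,0,K)$, for any order and with uniform $s_1$. All three constructions therefore apply to controllers of any one order $d_s\ge4\tau$ with uniform $s_1$. The best of the three gives the bound for that subclass, and hence for $\Pi_\tau$. ∎
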